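\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\Large\bf Two-sided Stein factors for operators with linear coefficients and for linear combinations of gamma random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A law whose characteristic function solves a homogeneous first order linear ODE with polynomial coefficients has a Stein operator $xA(\partial)-B(\partial)$, whose order $d$ can be arbitrary. For coprime $A$ and $B$, we prove that the Stein equation has solutions with $d$ bounded derivatives, for all smooth Lipschitz test functions, if and only if the characteristic function has no real zero. In that case the best constants are comparable, at every point, with the supremum of an explicit function of the symbol of the operator. For a linear combination of $d$ independent gamma variables, the comparison holds up to factors depending only on $d$. It extends to bounded test functions, with factors depending also on a lower bound for the shapes. This answers a question of Arras, Azmoodeh, Poly and Swan. We deduce a Malliavin--Stein bound in Wasserstein distance for all these targets with zero-free characteristic function. For gamma combinations we also obtain total variation bounds, when the weights have one sign and the total shape exceeds one, or when the approximating variable lies in a finite sum of chaoses.
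\end{abstract}

\tableofcontents

\section{Introduction and overview}

\subsection{On higher order Stein equations}

Let $F_\infty$ be a non-constant random variable with a differentiable characteristic function $\phi$, and suppose that
\begin{equation}\label{ode}
A(i\xi)\,\phi'(\xi)=iB(i\xi)\,\phi(\xi),\qquad \xi\in\R,
\end{equation}
for real polynomials $A\neq0$ and $B$. Arras, Azmoodeh, Poly and Swan \cite{AAPS} observed that $F_\infty$ then has the Stein operator
\[
\cA f(x)=xA(\partial)f(x)-B(\partial)f(x),\qquad \partial=d/dx,
\]
of order $d=\max(\deg A,\deg B)$. Their main examples are linear combinations of $d$ gamma variables, in particular the finite rank elements of the second Wiener chaos.

To turn an operator into a bound on a probability distance, one must solve
\begin{equation}\label{stein}
\cA f=h-\E[h(F_\infty)]
\end{equation}
and estimate $f,\dots,f^{(d)}$ in terms of $h$. The constants in these estimates are called \emph{Stein factors}. Section 1.2 of \cite{AAPS} leaves tight estimates for \eqref{stein} as an open problem. They are the missing ingredient in the extension of the Malliavin--Stein method \cite{NP} to targets in the second chaos. The existence of finite Stein factors for such targets appears as a conjecture in the survey \cite{APY}.

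We show that the Stein factors can be read from the symbol of $\cA$. If $A$ has no purely imaginary zero, then for $n\ge1$ and $0\le m\le d$ the best constant in $|f^{(n+m-1)}(x)|\le M\|h^{(n)}\|_\infty$ is comparable with
\begin{equation}\label{S}
S_{m,n}(x)=\sup_{\xi\in\R}\ \frac{|\xi|^m}{n\,|A(i\xi)|+|\xi|\,|xA(i\xi)-B(i\xi)|}.
\end{equation}
For gamma combinations, the ratio of the two quantities lies between $1/(9(d+3))$ and $6(d+3)^2$, for all weights, shapes, points $x$ and orders $n$. We do not determine the exact constants.

\subsection{Earlier work and the present approach}

Much is known when $d=1$; see \cite{DP,GPR} for the gamma law and \cite{RS} for general first order equations. Gaunt \cite{G14,G22} bounded the solution of the variance-gamma equation, which has order two, by means of inequalities for Bessel functions. Eichelsbacher and Th\"ale \cite{ET} derived Malliavin--Stein bounds from his estimates. The absence of bounds for $d\ge3$ is recorded in \cite{G19}, and we know of no later treatment of \eqref{stein} in that range. The characterizing property of $\cA$ is studied in \cite{AAPS,AGG}.

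For finite rank targets in the second chaos, qualitative criteria in terms of iterated Gamma operators are due to Azmoodeh, Peccati and Poly \cite{APP} and to Krein \cite{K}. The Wasserstein-2 bound of \cite{AAPS2} avoids the Stein equation, but requires the approximating variable to be itself a linear combination of independent variables.

The closest general theory is that of Arras and Houdr\'e \cite{AH}. Following Barbour's generator method \cite{B}, they solve a \emph{non-local} Stein equation for self-decomposable laws, with bounds of the form $\|g^{(k)}\|_\infty\le\|h^{(k+1)}\|_\infty/(k+1)$; see \cite{BV} for combinations of bilateral gamma variables. The substitution $g=A(\partial)f$ turns \eqref{stein} into their equation, and we use their semigroup formula. For gamma combinations this remark alone gives finite, but not tight, factors for Lipschitz $h$.

Two further ideas are needed. First, a law satisfying \eqref{ode} need not be self-decomposable, or even infinitely divisible. We show that the semigroup still exists, with signed kernels, when $\phi$ has no real zero. Second, after Fourier transform, the kernel of $h\mapsto f^{(k)}(x)$ solves a first order ODE whose approximate solutions are rational functions of bounded degree. An inequality from linear systems theory \cite{BD,GCP} bounds the total variation of a measure with rational Fourier transform by the supremum of that transform. It replaces the estimates on special functions used in low order, and it is insensitive to the number of scales among the weights.

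Section \ref{results} states the results, and Section \ref{proofs} contains the proofs.

\section{Stein factors and main results}\label{results}

We write $\|\cdot\|$ for the supremum norm, and $C_b^k$ for the functions with bounded continuous derivatives of orders $0,\dots,k$. Test functions are real valued and belong to $\cH=\{h:h'\in C_b^\infty\}$. By mollification, this class suffices for the Wasserstein and total variation distances.

\subsection{Stein factors for operators with linear coefficients}

The relevant hypothesis is
\begin{equation}\tag{H}\label{H}
A(i\xi)\neq0\quad\text{for all }\xi\in\R.
\end{equation}

\begin{thm}[Solvability]\label{solv}
Under \eqref{H}, equation \eqref{stein} has a unique solution $f_h\in C_b^d$ for each $h\in\cH$. This solution belongs to $C_b^\infty$, and
\[
\max_{0\le k\le d}\|f_h^{(k)}\|\le C\|h'\|
\]
with $C$ depending only on $A$ and $B$.

If $A$ and $B$ are coprime, then \eqref{H} holds if and only if $\phi$ has no real zero. If they are coprime and \eqref{H} fails, then \eqref{stein} has no solution in $C_b^d$ for some test function of the form $\cos(\xi x)$ or $\sin(\xi x)$.
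\end{thm}

For integers $m,n\ge0$ with $m+n\ge1$, define the pointwise Stein factor
\[
M_{m,n}(x)=\sup\big\{|f_h^{(n+m-1)}(x)|:\ h\in\cH,\ \|h^{(n)}\|\le1\big\}.
\]

\begin{thm}[Two-sided bounds]\label{general}
Assume \eqref{H}, and let $n\ge1$ and $m\ge0$. There is a constant $C$, depending only on $A,B,m,n$, such that
\[
C^{-1}S_{m,n}(x)\le M_{m,n}(x)\le C\,S_{m,n}(x)
\]
at every $x$ where $S_{m,n}(x)$ is finite. If $m\le d$, then $S_{m,n}$ is bounded on $\R$.
\end{thm}

\begin{ex}
For the standard normal law, $A=1$ and $B(z)=z$. Then $S_{0,n}=1/n$, $S_{1,n}(x)\asymp1/(\sqrt n+|x|)$ and $S_{2,n}=1$, in agreement with the classical estimates.
\end{ex}

\begin{ex}
Both theorems apply to every non-constant polynomial of degree at most two in finitely many Gaussian variables. They also apply to $\phi(\xi)=(1+\varepsilon\xi^4)e^{-\xi^2/2}$ with $0<\varepsilon\le1/6$, which is not infinitely divisible. In contrast, the density $x^2e^{-x^2/2}/\sqrt{2\pi}$ has $\phi(\xi)=(1-\xi^2)e^{-\xi^2/2}$, and the negative part of Theorem \ref{solv} applies to it.
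\end{ex}

\subsection{Stein factors for sums of independent gamma variables}

Let $\gamma_1,\dots,\gamma_d$ be independent gamma variables with unit scale and shapes $\alpha_j>0$. Let $\lambda_1,\dots,\lambda_d$ be non-zero real numbers, not necessarily distinct. Then
\begin{equation}\label{target}
F_\infty=\sum_{j=1}^d\lambda_j(\gamma_j-\alpha_j)
\end{equation}
satisfies \eqref{ode} and \eqref{H} with
\begin{equation}\label{AB}
A(z)=\prod_{j=1}^d(1-\lambda_jz),\qquad B(z)=A(z)\sum_{j=1}^d\frac{\alpha_j\lambda_j^2z}{1-\lambda_jz}.
\end{equation}
This gives the operator of \cite[Section 2.3]{AAPS}. Put
\[
s=\sum_j\alpha_j,\qquad x_*=-\sum_j\alpha_j\lambda_j,\qquad \psi(\xi)=\sum_j\frac{\alpha_j\lambda_j^2\xi^2}{1+\lambda_j^2\xi^2}.
\]

\begin{thm}[Bounds uniform in the parameters]\label{gamma}
Consider \eqref{target} and \eqref{AB}. Let either $0\le m\le d$ and $x\in\R$, or $m=d+1$ and $x\ne x_*$.
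\begin{enumerate}
\item[(i)] For every $n\ge1$,
\[
\frac{S_{m,n}(x)}{9(d+3)}\le M_{m,n}(x)\le 6(d+3)^2\,S_{m,n}(x).
\]
\item[(ii)] If $m\ge1$ and all $\alpha_j\ge\alpha_0>0$, then
\[
\frac{S_{m,1}(x)}{18(d+3)}\le M_{m,0}(x)\le C(d,\alpha_0)\,S_{m,1}(x).
\]
\item[(iii)] For $m\le d$ and $n\ge1$,
\[
S^*_{m,n}:=\sup_xS_{m,n}(x)=\sup_\xi\frac{|\xi|^m}{(n+\psi(\xi))\prod_j(1+\lambda_j^2\xi^2)^{1/2}}<\infty .
\]
For $m=d+1$ and $n\ge1$,
\[
1\le |\lambda_1\cdots\lambda_d|\,|x-x_*|\,S_{d+1,n}(x)\le\max(1,s).
\]
\end{enumerate}
\end{thm}

Thus $\|h\|$ controls $f_h,\dots,f_h^{(d-1)}$ and $\|h'\|$ controls $f_h,\dots,f_h^{(d)}$. In both cases, the factor for the next derivative is of exact order $1/|x-x_*|$.

\begin{ex}[Equal shapes]\label{equal}
Suppose that all shapes equal $\alpha$ and that $|\lambda_1|\ge\dots\ge|\lambda_d|$. For $2\le m\le d$,
\[
\frac{2^{-d/2}}{(n+d\alpha)\,|\lambda_1\cdots\lambda_m|}\le S^*_{m,n}\le\frac1{(n+m\alpha)\,|\lambda_1\cdots\lambda_m|},
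\]
with equality on the right when $m=d$. For the lower bound take $\xi=1/|\lambda_m|$. For the upper bound put $u_j=|\lambda_j\xi|(1+\lambda_j^2\xi^2)^{-1/2}\le1$ and use $u_1^2+\dots+u_m^2\ge m\,u_1\cdots u_m$. For the equality let $\xi\to\infty$.

The case $\alpha=1/2$ is that of the second chaos. The example also covers the projections $\sum_jt_jX_j$ of a multivariate gamma vector with matrix $\Sigma$, considered in \cite[Section 2.4]{AAPS}. There the $\lambda_j$ are the non-zero eigenvalues of $\Sigma\,\mathrm{diag}(t)$. The McKay Type I law with parameters $a,b,c$ corresponds to $\alpha=a+1/2$ and $\lambda_{1,2}=b/(c\mp1)$.
\end{ex}

\begin{ex}[Unequal shapes]
The gain of order $1/s$ in Example \ref{equal} is not universal. Take $d=2$, $\lambda_1=\alpha_1=1$, $\alpha_2=\alpha\ge1$ and $0<\lambda_2\le\alpha^{-1/2}$. Then
\[
\lambda_1\lambda_2\,S^*_{2,1}=\sup_\xi\frac{u_1u_2}{1+u_1^2+\alpha u_2^2}\asymp\frac1{\sqrt\alpha},
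\]
the lower bound coming from $\xi=1/(\lambda_2\sqrt\alpha)$.
\end{ex}

\subsection{Application: Malliavin--Stein bounds}

We use the notation of \cite{NP}. For $F\in\mathbb D^\infty$, let $\Gamma_0=F$, $\Gamma_{k+1}=\langle DF,-DL^{-1}\Gamma_k\rangle$ and $\bar\Gamma_k=\Gamma_k-\E[\Gamma_k]$. Write $A(z)=\sum_{k=0}^dA_kz^k$ and let $\kappa_k$ denote the $k$th cumulant. Set
\[
\cG=\sum_{k=0}^dA_k\bar\Gamma_{d-k},\qquad
\delta=\sum_{k=1}^{d+1}|\kappa_k(F)-\kappa_k(F_\infty)|,
\]
and, for $0\le l\le d$,
\[
\delta_l=\sum_{k=0}^lA_{l-k}\frac{\kappa_{k+1}(F)-\kappa_{k+1}(F_\infty)}{k!}.
\]
For the second chaos targets of \cite{APP,AAPS}, the variable $\cG$ is $2^d$ times the combination of iterated Gammas used there.

\begin{thm}[Wasserstein distance]\label{wass}
Under \eqref{H} there is a constant $C=C(A,B)$ such that, for all $F\in\mathbb D^\infty$,
\[
W_1(F,F_\infty)\le C\big(\E\big|\E[\cG\,|\,F]\big|+\delta\big)\le C\big(\sqrt{\operatorname{Var}\cG}+\delta\big).
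\]
For the target \eqref{target},
\[
W_1(F,F_\infty)\le6(d+3)^2\Big(S^*_{d,1}\,\E\big|\E[\cG\,|\,F]\big|+\sum_{l=0}^dS^*_{l,1}|\delta_l|\Big).
\]
\end{thm}

The factor for $f_h^{(d)}$ is not uniformly bounded when $h$ is only bounded. The pointwise estimates nevertheless give access to total variation.

\begin{thm}[Total variation]\label{tv}
Let $F_\infty$ be given by \eqref{target}.
\begin{enumerate}
\item[(i)] Suppose that the $\lambda_j$ have the same sign, that $s>1$, and that $s/(s-1)<p<\infty$. Then, for all $F\in\mathbb D^\infty$,
\[
d_{TV}(F,F_\infty)\le C\big(\|\E[\cG\,|\,F]\|_{L^p}+\delta\big).
\]
\item[(ii)] Let the signs and shapes be arbitrary. If $F$ lies in the sum of the chaoses of order at most $q$, and $\Delta=\sqrt{\operatorname{Var}\cG}+\delta>0$, then
\[
d_{TV}(F,F_\infty)\le C\,\Delta^{\min(1,s)}\,\big(\log(e+1/\Delta)\big)^{2+(d+1)q/2}.
\]
\end{enumerate}
The constants depend only on the $\lambda_j$, the $\alpha_j$, and $p$ or $q$.
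\end{thm}

\begin{rem}
For a positive definite Gaussian quadratic form of finite rank at least five, part (i) applies with $p=2$. It gives
\[
d_{TV}(F,F_\infty)\le C\big(\sqrt{\operatorname{Var}\cG}+\delta\big),
\]
the direct analogue of the Nourdin--Peccati bound for a normal target. On a fixed finite sum of chaoses rank three suffices, by hypercontractivity.
\end{rem}

\begin{rem}
The power one cannot be improved for second chaos targets. Indeed $\cG=0$ when $F=F_\infty$ \cite[Lemma 3.1]{APP}. Hence $F=(1+\varepsilon)F_\infty$ has $\Delta=O(\varepsilon)$, while both distances are at least of order $\varepsilon$. We do not know whether a logarithm is necessary in (ii). We also make no claim that $\operatorname{Var}\cG$ is bounded by cumulants in higher chaoses.
\end{rem}

\section{Proofs}\label{proofs}

For a finite complex measure $\nu$, put $\hat\nu(\xi)=\int e^{i\xi y}\nu(dy)$, and let $\|\hat\nu\|_W$ be the total variation norm of $\nu$. These transforms form a Banach algebra $W$, whose norm is invariant under dilations. We use the following principle several times.
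\begin{quote}
(E) A finite sum $w\mapsto\sum_l\int w^{(l)}d\nu_l$, with finite measures $\nu_l$, vanishes on $C_b^\infty$ if it vanishes on all exponentials $e^{i\xi\,\cdot}$.
\end{quote}
Indeed, it vanishes on $C_c^\infty$ by Fourier inversion, and then on $C_b^\infty$ by truncation and dominated convergence.

\subsection{Three lemmas}

The first lemma is a two-sided form of the bound by Hankel singular values in \cite{BD,GCP}. We include its proof.

\begin{lem}\label{rat}
If $b$ is a rational function which is bounded on $\R$ and has at most $k$ poles, counted with multiplicity, then $\|b\|_W\le(2k+1)\|b\|$.
\end{lem}

\begin{proof}
By partial fractions, $b=b(\infty)+\hat w$, where $w$ is a decaying exponential polynomial on each half-line. Let $k_\pm$ be the numbers of poles contributing to the two half-lines, so that $k_++k_-\le k$. The operator
\[
Hv(x)=\int_0^\infty w(x+y)v(y)\,dy
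\]
on $L^2(0,\infty)$ has rank at most $k_+$. It is obtained by reflecting $v$, applying the Fourier multiplier $b$, and restricting to $(0,\infty)$. Its norm is therefore at most $\|b\|$.

The singular value decomposition gives $w(x+y)=\sum_{j\le k_+}s_je_j(x)\tilde e_j(y)$, with $0\le s_j\le\|b\|$ and unit vectors $e_j,\tilde e_j$. These vectors are exponential polynomials, so the identity holds for all $x,y>0$. Setting $x=y$ and applying the Cauchy--Schwarz inequality gives $\int_0^\infty|w|\le2k_+\|b\|$. The other half-line is treated in the same way, and $|b(\infty)|\le\|b\|$.
\end{proof}

If $A(0)\ne0$, then \eqref{ode} shows that $\phi$ is analytic near the origin. Hence $F_\infty$ has an exponential moment, and $\phi$ is holomorphic and bounded on a strip $|\operatorname{Im}\zeta|\le\varepsilon$ \cite[Chapter 7]{L}.

From now on we assume \eqref{H} unless stated otherwise. Then $\phi$ has no real zero. Define
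\[
\Psi(\xi)=-\xi\frac{\phi'(\xi)}{\phi(\xi)}=-i\xi\frac{B(i\xi)}{A(i\xi)},\qquad
\Psi_x(\xi)=\Psi(\xi)+ix\xi,\qquad a(\xi)=\frac{(i\xi)^m}{A(i\xi)}.
\]
With this notation, $S_{m,n}(x)=\sup_\xi|a|/(n+|\Psi_x|)$. Let $r$ be the least non-negative integer such that $\Psi(\xi)=O(|\xi|^{2r+1})$ at infinity. Then $d\le\deg A+2r$.

\begin{lem}\label{kernel}
If $r\ge1$, then $\re\Psi(\xi)\sim c\,\xi^{2r}$ at infinity for some $c>0$. For every $r\ge0$ there are real signed measures $\mu_t$, $0<t<1$, such that
\[
\hat\mu_t(\xi)=\frac{\phi(\xi)}{\phi(t\xi)},\qquad \|\hat\mu_t\|\le C,\qquad \|\hat\mu_t\|_W\le \frac{C}{\sqrt{t(1-t)}} .
\]
\end{lem}

\begin{proof}
Write
\[
k_t(\xi)=\frac{\phi(\xi)}{\phi(t\xi)}=\exp\Big(-\int_t^1\Psi(v\xi)\frac{dv}v\Big).
\]
We use the inequality $\|k\|_W\le C(\|k\|_{L^2}+\|k'\|_{L^2})$, which follows from Cauchy--Schwarz and Plancherel. The measures will be real because $k_t(-\xi)=\overline{k_t(\xi)}$.

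Let $r\ge1$. On a narrow strip, $\log\phi(\zeta)=Q(\zeta)+O(\log|\zeta|)$ at infinity, where $Q$ is a polynomial of the form
\[
Q(\zeta)=i\beta\zeta^{2r+1}-\beta'\zeta^{2r}+\cdots,\qquad(\beta,\beta')\in\R^2\setminus\{0\}.
\]
Now $\re Q(\xi+iy)=-(\beta'+(2r+1)\beta y)\xi^{2r}+O(|\xi|^{2r-1})$. Since $\phi$ is bounded on the lines $y=\pm\varepsilon$, we get $\beta'\ge(2r+1)\varepsilon|\beta|$. Thus $\beta'>0$, which proves the first claim.

As $\Psi(0)=0$, it follows that $\re\Psi(\xi)\ge c\xi^{2r}-C\min(|\xi|,1/|\xi|)$ on $\R$. Also $|\Psi'(\xi)|\le C(1+\xi^{2r})$. Hence
\[
|k_t(\xi)|\le Ce^{-c(1-t)\xi^{2r}},\qquad|k_t'(\xi)|\le C(1-t)(1+\xi^{2r})|k_t(\xi)|,
\]
and $\|k_t\|_W\le C(1-t)^{-1/(4r)}$.

Let $r=0$. Translating $F_\infty$ multiplies $k_t$ by a character, so we may assume that $\Psi$ is bounded. Then $\Psi(\xi)=s_0+O(1/|\xi|)$ at infinity, with $s_0$ real. We have $s_0\ge0$ because $|\phi|\le1$. Thus $\re\Psi\ge-C\min(|\xi|,1/|\xi|)$ and $|k_t|\le C$. Moreover,
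\[
|k_t(\xi)-t^{s_0}|\le C\min\Big(1,\frac1{t|\xi|}\Big),\qquad
|k_t'(\xi)|=|k_t(\xi)|\,\frac{|\Psi(\xi)-\Psi(t\xi)|}{|\xi|}\le C\min\Big(1,\frac1{|\xi|}\Big).
\]
Therefore $\|k_t\|_W\le Ct^{-1/2}$.
\end{proof}

By Lemma \ref{rat}, $1/A(i\xi)=\hat\rho(\xi)$ for a finite real measure $\rho$. By (E), the operator $A(\partial)^{-1}w(x)=\int w(x+y)\rho(dy)$ inverts $A(\partial)$ on $C_b^\infty$. For $n\ge1$ and $w\in C_b^\infty$, set
\[
T_tw(x)=\int w(tx+y)\,\mu_t(dy),\qquad V_nw=\int_0^1t^{n-1}T_tw\,dt.
\]
By Lemma \ref{kernel}, $V_nw\in C_b^\infty$ and $(V_nw)'=V_{n+1}w'$.

Fix $x$. Put $\phi_x(\xi)=e^{-ix\xi}\phi(\xi)$, $P_n=n+\Psi_x$ and $\vartheta=\xi\,d/d\xi$, and define
\[
R_nb(\xi)=\int_0^1t^{n-1}\,b(t\xi)\,\frac{\phi_x(\xi)}{\phi_x(t\xi)}\,dt.
\]
For $n\ge1$, Lemma \ref{kernel} shows that $R_n$ is bounded on $W$ and that $\|R_nb\|\le C\|b\|/n$, uniformly in $x$. For smooth $b$,
\begin{equation}\label{inv}
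R_n(\vartheta+P_n)b=b,\qquad(\vartheta+P_n)R_nb=b.
\end{equation}
The first identity comes from differentiating $t^nb(t\xi)/\phi_x(t\xi)$ in $t$. The second comes from the change of variable $\eta=t\xi$, and it also holds for $n=0$ when $b(0)=0$. Combining them gives
\begin{equation}\label{res}
R_{n'}a=R_na+(n-n')R_{n'}R_na\qquad(n'\ge1,\ n\ge0,\ m+n\ge1).
\end{equation}

\begin{lem}\label{transfer}
For $h\in\cH$, the unique solution of \eqref{stein} in $C_b^d$ is $f_h=A(\partial)^{-1}V_1h'$. For $n\ge1$ and $w\in C_b^\infty$,
\begin{equation}\label{up}
\big|\partial^mA(\partial)^{-1}V_nw(x)\big|\le\|R_na\|_W\,\|w\|.
\end{equation}
In particular $M_{m,n}(x)\le\|R_na\|_W$. Conversely, $M_{m,n}(x)\ge\|R_na\|$ whenever $m+n\ge1$.
\end{lem}

\begin{proof}
For $h=e^{i\xi\,\cdot}$, the formula reads
\begin{equation}\label{expo}
f_h(x)=\int_0^1\frac{i\xi\,e^{it\xi x}}{A(it\xi)}\,\frac{\phi(\xi)}{\phi(t\xi)}\,dt.
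\end{equation}
By \eqref{ode},
\[
\cA f_h(x)=\int_0^1\frac{\partial}{\partial t}\Big[e^{it\xi x}\frac{\phi(\xi)}{\phi(t\xi)}\Big]dt=e^{i\xi x}-\phi(\xi).
\]
For fixed $x$, both sides of \eqref{stein} are functionals of $h'$ of the type in (E). Hence $f_h$ solves \eqref{stein} for all $h\in\cH$.

For uniqueness, note first that $\E[\cA f(F_\infty)]=0$ for all $f\in C_b^d$, by \eqref{ode}, (E) and mollification. Suppose that $\cA f=0$ and put $g=A(\partial)f$. Applying the preceding identity to $f(x+\cdot)$ gives
\[
\E[F_\infty\,g(x+F_\infty)]=\E[B(\partial)f(x+F_\infty)]=\E[(x+F_\infty)\,g(x+F_\infty)].
\]
Thus $\E[g(x+F_\infty)]=0$ for all $x$. The functions $\phi$ and $A(i\,\cdot)$ are smooth and have no real zero, so taking Fourier transforms of tempered distributions gives $f=0$.

For $w=e^{i\xi\,\cdot}$ we have $\partial^mA(\partial)^{-1}V_nw(x)=e^{i\xi x}R_na(\xi)$. If $R_na=\hat\nu$, then (E) shows that this functional equals $\int w(x+y)\nu(dy)$ on $C_b^\infty$. This proves \eqref{up}. The bound on $M_{m,n}$ follows because $f_h^{(n-1)}=A(\partial)^{-1}V_nh^{(n)}$. For the lower bound, apply \eqref{expo} to $h(y)=\xi^{-n}\cos(\xi y+\theta)$ and optimize over $\theta$ and $\xi\neq0$.
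\end{proof}

\subsection{Stein factors}

\begin{proof}[Proof of Theorem \ref{general}]
Put $\langle\xi\rangle=1+|\xi|$. Let $\omega=\langle\xi\rangle$ if $r\ge1$, and $\omega=1$ if $r=0$. In both cases $\omega^2\le\langle\xi\rangle^{2r}$. By Lemma \ref{kernel}, for all sufficiently large integers $N$,
\[
\re P_N\ge c\,(N+\langle\xi\rangle^{2r}).
\]
Here and below the constants do not depend on $x$ or $N$. In particular $|P_N|\asymp N+|\Psi_x|$.

For $j=1,2$ we have $\vartheta^jP_N=\Psi_x+(\vartheta^j\Psi-\Psi)$. The term in parentheses is $O(\omega\langle\xi\rangle^{2r})$; when $r=0$, this is because the linear part of $\Psi$ cancels. Consequently
\[
|\vartheta^jP_N|\le C\omega|P_N|,\qquad|\vartheta^ja|\le C|a|,
\]
where the second bound uses \eqref{H}.

Set $b_0=a/P_N$ and $b_1=\vartheta b_0/P_N$. Then $\|b_0\|\asymp S_{m,N}(x)$, which is finite by assumption. The preceding estimates give
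\[
|b_1|\le C\frac{\omega}{|P_N|}|b_0|\le \frac{C}{\sqrt N}|b_0|,\qquad
|\vartheta b_1|\le C\frac{\omega^2}{|P_N|}|b_0|\le C|b_0|.
\]
Two applications of \eqref{inv} yield
\[
R_Na=b_0-b_1+R_N\vartheta b_1.
\]
The functions $b_0$, $b_1$ and $\vartheta b_1$ are rational, and their number of poles is bounded in terms of $d$. Lemma \ref{rat} therefore gives $\|R_Na\|_W\le C\|b_0\|$. On the other hand,
\[
\|R_Na\|\ge(1-CN^{-1/2}-CN^{-1})\|b_0\|\ge\tfrac12\|b_0\|
\]
once $N$ is fixed large enough.

Applying \eqref{res} in both directions shows that $R_na$ and $R_Na$ have comparable $W$-norms and comparable supremum norms, uniformly in $x$. Also $S_{m,n}\asymp S_{m,N}$. The two-sided bound now follows from Lemma \ref{transfer}.

Finally, if $m\le d$, then $|a|\le C\langle\xi\rangle^{2r}\le C'(1+|\re\Psi|)\le C'(n+|\Psi_x|)$. So $S_{m,n}$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{solv}]
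The first part follows from Lemma \ref{transfer} and Theorem \ref{general} with $n=1$.

Now drop \eqref{H} and let $A,B$ be coprime. If $A(i\xi)=0$, then $B(i\xi)\ne0$, so $\phi(\xi)=0$ by \eqref{ode}. This proves the stated equivalence. It also shows that $A(0)\neq0$, so $\phi$ is analytic on $\R$.

Suppose that $\phi(\xi_0)=0$ with $\xi_0>0$, and put $\phi^\circ=\phi\,\mathbf 1_{[-\xi_0,\xi_0]}$. Two integrations by parts show that $\phi^\circ=\hat v$ for a continuous function $v$ with $v(x)=O(x^{-2})$. The function $\phi^\circ$ is Lipschitz and satisfies \eqref{ode} almost everywhere. By Fourier inversion and mollification, $\int v\,\cA f=0$ for all $f\in C_c^d$.

Let $f\in C_b^d$ be such that $\cA f$ is bounded. Let $\chi\in C_c^\infty$ equal $1$ on $[-1,1]$, and put $\chi_L=\chi(\cdot/L)$. The function $\cA(\chi_Lf)-\chi_L\cA f$ is bounded uniformly in $L\ge1$ and vanishes on $(-L,L)$. Letting $L\to\infty$, we get $\int v\,\cA f=0$ again.

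By analyticity there is $\xi>\xi_0$ with $\phi(\xi)\ne0$. For this $\xi$,
\[
\int v(x)\big(e^{i\xi x}-\phi(\xi)\big)dx=-\phi(\xi)\ne0.
\]
So \eqref{stein} cannot be solved in $C_b^d$ for both $\cos(\xi x)$ and $\sin(\xi x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gamma}]
Here $\mu_t$ is a probability measure. Let $K_j$ be negative binomial, with
\[
\PP(K_j=k)=\binom{\alpha_j+k-1}{k}t^{\alpha_j}(1-t)^k,
\]
and let $Z_j$ be a sum of $K_j$ unit exponential variables, all these variables being independent. Comparing characteristic functions shows that $\mu_t$ is the law of
\begin{equation}\label{Yt}
\sum_j\lambda_j\big(tZ_j-(1-t)\alpha_j\big).
\end{equation}
Hence $R_n$ has norm at most $1/n$, both on $W$ and for the supremum norm. Moreover,
\begin{equation}\label{Psi}
\Psi_x(\xi)=ix\xi+\sum_j\frac{\alpha_j\lambda_j^2\xi^2}{1-i\lambda_j\xi}=i(x-x_*)\xi+\sum_j\alpha_jz_j,\qquad z_j=\frac{-i\lambda_j\xi}{1-i\lambda_j\xi}.
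\end{equation}
Note that $\re\Psi_x=\psi\ge0$ and $|z_j-\frac12|=\frac12$.

\smallskip
\emph{Part (iii).} For each $\xi\ne0$, one choice of $x$ makes $\Psi_x(\xi)$ real. This gives the formula for $S^*_{m,n}$. For $m=d+1$, the lower bound follows by letting $\xi\to\infty$. The upper bound follows from $|A(i\xi)|\ge|\lambda_1\cdots\lambda_d||\xi|^d$ and $|x-x_*||\xi|\le s+|\Psi_x|$.

\smallskip
\emph{Part (i).} From \eqref{Psi},
\[
|\vartheta\Psi_x-\Psi_x|=\Big|\sum_j\frac{\alpha_j\lambda_j^2\xi^2}{(1-i\lambda_j\xi)^2}\Big|\le\psi,
\]
so $|\vartheta P_n|\le2|P_n|$. Also
\[
|\vartheta a/a|=\Big|m-\sum_jz_j\Big|\le|m-d/2|+d/2\le d+1.
\]
Thus $b=a/P_n$ satisfies
\[
|\vartheta b|\le(d+3)|b|,\qquad S_{m,n}(x)\le\|b\|\le\sqrt2\,S_{m,n}(x),\qquad R_na=b-R_n\vartheta b.
\]
Since $A(i\xi)P_n(\xi)$ is a polynomial of degree at most $d+1$, the functions $b$ and $\vartheta b$ have at most $d+1$ and $2d+2$ poles. By Lemma \ref{rat},
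\begin{equation}\label{Wb}
\|R_na\|_W\le\big(2d+3+(4d+5)(d+3)\big)\|b\|\le6(d+3)^2S_{m,n}(x).
\end{equation}

For the lower bound, use the same decomposition with $N=n+2(d+3)$ in place of $n$. It gives
\[
\|R_Na\|\ge\tfrac12S_{m,N}(x)\ge\frac n{2N}S_{m,n}(x).
\]
By \eqref{res}, $\|R_Na\|\le2\|R_na\|$. Therefore
\begin{equation}\label{low}
\|R_na\|\ge\frac{S_{m,n}(x)}{4(2d+7)}\ge\frac{S_{m,n}(x)}{9(d+3)}.
\end{equation}
Lemma \ref{transfer} completes this part.

\smallskip
\emph{Part (ii).} By \eqref{res}, $\|R_1a\|\le2\|R_0a\|$. The lower bound follows from \eqref{low} and Lemma \ref{transfer}.

For the upper bound, let $\|h\|\le1$ and $\sigma^2=\sum_j\alpha_j\lambda_j^2$. Constants now depend only on $d$ and $\alpha_0$. Choose an index $l$ with $\alpha_l\lambda_l^2\ge\sigma^2/d$. Let $u$ be a primitive of $g=V_1h'$, so that
\[
u(y)-u(y')=\int_0^1\big(T_th(y)-T_th(y')\big)\frac{dt}t.
\]
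The gamma density of integer shape $k\ge1$ is unimodal and bounded by $k^{-1/2}$. A translation by $\eta$ therefore moves it by at most $|\eta|k^{-1/2}$ in total variation. Furthermore, a beta integral gives
\[
\int_0^1\PP(K_l=k)\,\frac{dt}t=\frac1{\alpha_l+k}.
\]
Conditioning on $K_l$ in \eqref{Yt}, and using $\sum_{k\ge1}k^{-1/2}(\alpha+k)^{-1}\le\pi/\sqrt\alpha$, we obtain
\[
|u(y)-u(y')|\le\frac2{\alpha_l}+\frac{2\pi|y-y'|}{|\lambda_l|\sqrt{\alpha_l}}\le C\Big(1+\frac{|y-y'|}\sigma\Big).
\]
Put $u_1=\sigma^{-1}\int_0^\sigma u(\cdot+y)\,dy$ and $u_0=u-u_1$. Then $u_0$ and $u_1'$ belong to $C_b^\infty$, with $\|u_0\|\le C$ and $\|u_1'\|\le C/\sigma$.

Since $T_tT_v=T_{tv}$, we have $V_1=V_2+V_2V_1$. Hence
\[
g=V_2(h'+g)=\partial V_1(h+u_0)+V_2u_1'.
\]
Apply $\partial^{m-1}A(\partial)^{-1}$ and use \eqref{up} and \eqref{Wb}. This gives
\begin{equation}\label{two}
|f_h^{(m-1)}(x)|\le C\big(S_{m,1}(x)+\sigma^{-1}S_{m-1,1}(x)\big).
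\end{equation}

For $|\xi|\le1/\sigma$ we have $|\Psi(\xi)|\le1$ and $1\le|A(i\xi)|\le e^{1/(2\alpha_0)}$. In that range,
\begin{equation}\label{small}
|A(i\xi)|\,(1+|\Psi_x(\xi)|)\asymp1+|x\xi|.
\end{equation}
If $m\ge2$, the function $|\xi|^{m-1}/(1+|x\xi|)$ increases with $|\xi|$. Up to a constant, the supremum defining $S_{m-1,1}(x)$ may thus be taken over $|\xi|\ge1/\sigma$. So $S_{m-1,1}(x)\le C\sigma S_{m,1}(x)$, and \eqref{two} proves (ii) for $m\ge2$.

It remains to treat $m=1$. We have $S^*_{0,1}=1$ and $S^*_{1,1}\le1/(2|\lambda_l|\sqrt{\alpha_l})\le C/\sigma$. So \eqref{two} gives $\|f_h\|\le C/\sigma$. We next bound $xf_h(x)$.

Let $J_jw(x)=\int_0^\infty w(x+\lambda_jy)e^{-y}dy$. This contraction inverts $1-\lambda_j\partial$, also on smooth functions whose derivatives grow polynomially. Apply $J_1\cdots J_d$ to the identity
\[
A(\partial)(xf_h)=h-\E[h(F_\infty)]+B(\partial)f_h+A'(\partial)f_h.
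\]
The result is
\[
|xf_h(x)|\le2+\sum_j\alpha_j\lambda_j^2\|(J_jf_h)'\|+\sum_j|\lambda_j|\,\|f_h\|.
\]
The last sum is at most $C$, since $|\lambda_j|\le\sigma/\sqrt{\alpha_0}$. For the first sum, split $\gamma_j$ into two independent gamma variables of shape $\alpha_j/2$. This represents the same target with $d+1$ summands, and the corresponding solution is $J_jf_h$. The case $m=2$ and part (iii) give
\[
\|(J_jf_h)'\|\le C\sup_\xi\frac{\xi^2}{(1+\lambda_j^2\xi^2)(1+\psi(\xi))}\le\frac C{\alpha_j\lambda_j^2}.
\]
Thus $|f_h(x)|\le C/(\sigma+|x|)$. By \eqref{small} at $\xi=1/\sigma$, this is at most $CS_{1,1}(x)$.
\end{proof}

\subsection{Malliavin--Stein bounds}

\begin{proof}[Proof of Theorem \ref{wass}]
We use Malliavin integration by parts and the identity $\E[\Gamma_k]=\kappa_{k+1}(F)/k!$; see \cite[Chapters 2 and 8]{NP}. For $w\in C_b^\infty$ they give
\[
\E[\bar\Gamma_kw(F)]=\E[\bar\Gamma_{k+1}w'(F)]+\frac{\kappa_{k+2}(F)}{(k+1)!}\E[w'(F)].
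\]
Iterating, as in \cite{APP,AAPS}, we find for $f\in C_b^\infty$ and $0\le j\le d$ that
\[
\E[Ff^{(j)}(F)]=\E[\bar\Gamma_{d-j}f^{(d)}(F)]+\sum_{k=0}^{d-j}\frac{\kappa_{k+1}(F)}{k!}\E[f^{(j+k)}(F)].
\]
By \eqref{ode}, $B(z)=A(z)\sum_{k\ge0}\kappa_{k+1}(F_\infty)z^k/k!$ near the origin. Since $\deg B\le d$, summing against the coefficients $A_j$ yields
\begin{equation}\label{ms}
\E[h(F)]-\E[h(F_\infty)]=\E\big[\cG f_h^{(d)}(F)\big]+\sum_{l=0}^d\delta_l\,\E\big[f_h^{(l)}(F)\big].
\end{equation}
Condition on $F$, apply Theorem \ref{solv} or Theorem \ref{gamma}(i), and take the supremum over $h\in\cH$ with $\|h'\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
For $0<\eta\le1$, put $I=[x_*-\eta,x_*+\eta]$ and $w_\eta(x)=1/\max(\eta,|x-x_*|)$. Let $h\in\cH$ take values in $[0,1]$ and vanish on $I$. By Theorem \ref{gamma}, the functions $f_h,\dots,f_h^{(d-1)}$ are bounded by $C$, and $|f_h^{(d)}|\le Cw_\eta$ outside $I$.

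The last bound also holds on $I$. To see this, put $g=A(\partial)f_h$ and $g_j=\prod_{k\ne j}(1-\lambda_k\partial)f_h$. Then $\|g_j\|\le C$ and $\lambda_jg_j'=g_j-g$. The Stein equation reads
\[
(x-x_*)g-\sum_j\alpha_j\lambda_jg_j=h-\E[h(F_\infty)].
\]
Differentiating on $I$ gives $(x-x_*)g'+(s+1)g=\sum_j\alpha_jg_j$. As $g$ is smooth,
\[
g(x)=\int_0^1t^s\sum_j\alpha_j\,g_j\big(x_*+t(x-x_*)\big)\,dt,\qquad x\in I.
\]
Hence $|f_h^{(d)}|\le C\le Cw_\eta$ on $I$.

Write $\tau=d_{TV}(F,F_\infty)$, $Z=|F_\infty-x_*|$ and $U=\E[\cG\,|\,F]+\delta_d$. Recall that $\tau$ is the supremum of $\PP(F_\infty\in E)-\PP(F\in E)$ over Borel sets $E$. Remove $I$ from $E$, and approximate the indicator of the remainder by functions $h$ as above. Then \eqref{ms} gives
\begin{equation}\label{master}
\tau\le\PP(Z\le\eta)+C_1\,\E\big[|U|\,w_\eta(F)\big]+C_1\delta,
\end{equation}
with $C_1$ independent of $\eta$ and $F$.

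\smallskip
\emph{Part (i).} The conjugate exponent $p'$ is smaller than $s$. Since $Z\ge\min_j|\lambda_j|\sum_j\gamma_j$, the number $K=1+\E[Z^{-p'}]$ is finite. We have
\[
\PP(Z\le\eta)\le K\eta^{p'},\qquad\E[w_\eta(F)^{p'}]\le K+\tau\eta^{-p'}.
\]
If $\tau>0$, choose $\eta^{p'}=\tau/(2K)$. H\"older's inequality in \eqref{master} gives
\[
\tau\le\tau/2+C_1(3K)^{1/p'}\|U\|_{L^p}+C_1\delta,
\]
which proves (i).

\smallskip
\emph{Part (ii).} We may assume that $\Delta$ is small. The variable $\cG$ lies in the chaoses of order at most $(d+1)q$. Take $p=\log(1/\Delta)\ge2$. Hypercontractivity gives $\|U\|_{L^p}\le\varepsilon/e$, where
\[
\varepsilon=Cp^{(d+1)q/2}\Delta.
\]
Hence $\E[|U|\mathbf 1_{\{|U|>\varepsilon\}}]\le\varepsilon e^{-p}=\varepsilon\Delta$. Since $0\le w_\eta\le1/\eta$, it follows that
\[
\E\big[|U|\,w_\eta(F)\big]\le\varepsilon\Big(\E[w_\eta(F_\infty)]+\frac\tau\eta\Big)+\frac{\varepsilon\Delta}\eta.
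\]
Choose $\eta=2C_1\varepsilon$, which is at most $1$ for small $\Delta$. Then \eqref{master} gives
\[
\tau\le3\,\E[\min(1,\eta/Z)]+C\Delta.
\]
Finally, $|\phi(\xi)|\le C(1+|\xi|)^{-s}$. Esseen's concentration inequality gives, for $0<y\le1$,
\[
\PP(Z\le y)\le Cy\int_0^{1/y}|\phi(\xi)|\,d\xi\le Cy^{\min(1,s)}\log(e/y).
\]
Therefore
\[
\E[\min(1,\eta/Z)]\le\eta+\int_\eta^1\PP(Z\le\eta/t)\,dt\le C\eta^{\min(1,s)}\log^2(e/\eta).
\]
Inserting the value of $\eta$ completes the proof.
\end{proof}

\end{document}
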